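# Stability of the 0-1 SDP model for K-means-type clustering in every singular value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Xia proved that minimum sum-of-squares clustering is equivalent to a 0-1 semidefinite program (SDP), because a symmetric doubly stochastic matrix with $Z^2=Z$ is the projection associated with a partition. We extend this to matrices that need be neither symmetric nor idempotent. For every doubly substochastic $Z$ we construct one projection $P$, associated with disjoint clusters that may leave some points unassigned, such that
$$\sigma_{Cj+1}(Z-P)^2\le C\,\sigma_{j+1}(Z-Z^2)\qquad\text{for all } j\ge0 .$$
Here $\sigma_i$ is the $i$th largest singular value and $C$ is a (very large) absolute constant. This gives stability in rank, in all Schatten quasi-norms and in all unitarily invariant norms at once. If $Z$ is doubly stochastic, a partition of all the points satisfies the inequality for every $j\ge1$, although in general not for $j=0$. We also show that a graph whose normalized Laplacian eigenvalues satisfy $\lambda_k\le10^{-19}\lambda_{k+j+1}$ and $\lambda_{k+j+1}>0$ has $k-O(j)$ disjoint sets of conductance $O(\lambda_k/\sqrt{\lambda_{k+j+1}})$, with absolute implied constants.

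## 1 Introduction

Many clustering methods first compute a matrix that resembles a partition and then read clusters from it. The standard example comes from minimum sum-of-squares clustering (MSSC), in which $n$ points are divided into $k$ groups so as to minimize the total squared distance to the group means. Let the points be the rows of $W_S$, and let $e$ be the all-one vector. Peng and Xia [15, Theorem 2.2] proved that MSSC is equivalent to the 0-1 SDP
$$\min\ \mathrm{Tr}\big(W_SW_S^T(I-Z)\big)\quad\text{s.t.}\quad Ze=e,\ \ \mathrm{Tr}(Z)=k,\ \ Z\ge0,\ \ Z=Z^T,\ \ Z^2=Z. \tag{1}$$
The content of their theorem is that every feasible $Z$ averages over the blocks of a partition. It is related to the classical description of nonnegative idempotent matrices [5].

The equation $Z^2=Z$ is lost when (1) is relaxed, and the theorem then gives no information. Moreover, the equation can fail in two ways. Noise can move all the eigenvalues slightly away from $\{0,1\}$, while a few unresolved clusters can move a few eigenvalues very far. One would like the first effect to cause an error of small norm and the second an error of small rank, however many points and clusters there are.

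Earlier work has gone in several directions. The SDP relaxation of (1) was developed further by Peng and Wei [14], and an exact conic reformulation of MSSC is given in [16]. Exact and partial recovery theorems, such as [2, 6], rely on separation assumptions about the data. Hartfiel and Meyer [7] relate an eigenvalue near $1$ to a nearly uncoupled structure for matrices of fixed order. Kitaev [8] studies almost idempotent maps in a different norm.

The closest results come from spectral graph theory. Kun [9] decomposes graph sequences into expanders under an approximate spectral gap condition, after changing a vanishing fraction of the edges. Lee, Oveis Gharan and Trevisan [11], Oveis Gharan and Trevisan [13], and Kwok et al. [10] obtain clusters from gaps in the spectrum, with either the required gap or the conclusion depending on $k$. We compare with these results in Section 4.

In this paper we show that both kinds of error are controlled by a single choice of clusters. Let $Z$ be doubly substochastic. Whenever all but $j$ singular values of $Z-Z^2$ are at most $\delta$, our projection $P$ differs from $Z$ by a matrix of norm $O(\sqrt\delta)$ plus a matrix of rank $O(j)$. The same $P$ serves all such pairs $(j,\delta)$, and no smallness assumption is needed. The theorem of Peng and Xia is the case $Z-Z^2=0$. We know of no earlier result that tolerates exceptional singular values at a cost depending only on their number.

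Several tools are borrowed. Smoothing an indicator and thresholding it is Kun's method [9], and our threshold estimate is in the spirit of [10]. Improving sets by minimum cuts follows [1], is used for higher-order Cheeger inequalities in [12], and is combined here with the uncrossing argument for isolating cuts [4]. Splitting sets that do not expand is as in [13], and the localization of a spectral embedding is based on [11]. What we add are the counting arguments of Lemmas 2.3–2.5, which keep every loss proportional to the number of exceptional eigenvalues.

The paper is organized as follows. Section 2 proves the stability theorem and examines its sharpness. Section 3 turns the proof into a rounding procedure. Section 4 treats normalized cuts and spectral clustering, and Section 5 lists some remaining questions.

## 2 Approximate equivalence of clusterings and 0-1 SDP solutions

Let $V=\{1,\dots,n\}$ and fix a positive vector $u\in\mathbb R^n$. We call $Z$ *$u$-substochastic* if
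$$Z\ge0,\qquad Zu\le u,\qquad Z^Tu\le u$$
entrywise, and *$u$-stochastic* if the last two relations are equalities. By the Schur test, the spectral norm of such a matrix satisfies $\|Z\|\le1$.

A *family* $\mathcal A$ is a collection of disjoint nonempty subsets of $V$. Its *clustering matrix* is
$$P_{\mathcal A}=\sum_{A\in\mathcal A}\frac{u_Au_A^T}{u_A^Tu_A},$$
where $u_A$ equals $u$ on $A$ and vanishes elsewhere. For $u=e$, the partitions into $k$ sets give feasible points of (1).

We put $\sigma_i=0$ for $i>n$. We use Weyl's inequality $\sigma_{a+b+1}(X+Y)\le\sigma_{a+1}(X)+\sigma_{b+1}(Y)$ and Ky Fan's maximum principle without further comment [3].

### 2.1 The graph of a positive semidefinite matrix

In Sections 2.1 and 2.2, $M$ is a symmetric positive semidefinite $u$-substochastic matrix. Put
$$L=I-M,\qquad D=M-M^2=ML,$$
so that $0\preceq D\preceq L\preceq I$.

We identify a vector $x$ with the function $f_i=x_i/u_i$. The inner product becomes $\langle f,g\rangle=\sum_i\mu_if_ig_i$ with $\mu_i=u_i^2$, and $P_{\mathcal A}$ becomes the orthogonal projection onto the span of the indicators $1_A$.

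Give the pair $\{i,l\}$ the weight $w_{il}=u_iM_{il}u_l$. Add a vertex $0$ with $w_{i0}=\mu_i-\sum_{l\in V}w_{il}\ge0$. All functions vanish at $0$, all sets under consideration lie in $V$, and complements are taken in $V\cup\{0\}$. Then
$$\mathcal E(f):=\langle f,Lf\rangle=\sum_{\{i,l\}}w_{il}(f_i-f_l)^2 .$$
The boundary and conductance of $A$ are
$$\partial A=\mathcal E(1_A)=w(A,A^c),\qquad \phi(A)=\partial A/\mu(A).$$
A family is *admissible* if all its members have conductance at most $1/64$.

For $U\subseteq V$, let $L_U$ be the compression of $L$ to functions supported in $U$. Let $N_U(t)$ be the number of eigenvalues of $L_U$ that are at most $t$. Equivalently, $N_U(t)$ is the largest dimension of a space of such functions on which $\mathcal E(f)\le t\|f\|^2$.

We need three standard facts.

**(F1)** For any family, $\mathcal E\big(\sum_Aa_A1_A\big)\le2\sum_Aa_A^2\,\partial A$. This follows from $(a-b)^2\le2a^2+2b^2$.

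**(F2)** If $f\ne0$, some nonempty level set of $|f|$ inside the support of $f$ has conductance at most $\sqrt{2\mathcal E(f)/\|f\|^2}$ [11, Lemma 2.2].

**(F3)** Let $B\subseteq V$ be nonempty and $\eta>0$. Either $B$ splits into nonempty sets $X,X'$ with $w(X,X')\le\eta\min\{\mu(X),\mu(X')\}$, or
$$\sum_{i\in B}\mu_if_i^2\le\frac2{\eta^2}\sum_{\{i,l\}\subseteq B}w_{il}(f_i-f_l)^2\qquad\text{whenever }\langle f,1_B\rangle=0. \tag{2}$$
This is Cheeger's inequality on $B$, with the edges that leave $B$ turned into loops.

### 2.2 Technical results

The first lemma holds for any weighted graph in which vertex $i$ has degree $\mu_i$.

**Lemma 2.1** *Let $f$ be a function, $A\subseteq V$ and $h=\|f-1_A\|^2$. For some $\theta\in[1/2,3/4)$, the set $B=\{i:f_i>\theta\}$ satisfies*
$$\mu(A\triangle B)\le16h,\qquad \partial B\le4\mathcal E(f)+16\sqrt{h\,\mathcal E(f)} .$$

**Proof:** The set $X=\{i:|f_i-1_A(i)|\ge1/4\}$ has measure at most $16h$ and contains $A\triangle B$ for every such $\theta$. Choose $\theta$ uniformly.

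An edge with no endpoint in $X$ can be cut only if $|f_i-f_l|>1/2$. Such edges contribute at most $4\mathcal E(f)$ to the expected boundary.

Any edge is cut with probability at most $4|f_i-f_l|$, and the edges meeting $X$ have total weight at most $16h$. By Cauchy–Schwarz they contribute at most $16\sqrt{h\,\mathcal E(f)}$. ∎

Call $A$ *$\eta$-stable* if $\partial A\le\partial B+\eta\,\mu(A\triangle B)$ for all $B\subseteq V$.

**Lemma 2.2** *From a family of $m$ sets of conductance at most $\eta/2$, one can obtain a family of $m$ sets that are $\eta$-stable and have conductance at most $\eta$.*

**Proof:** For each given set $T$, let $A$ be an inclusion-minimal minimizer of
$$H_T(B)=\partial B+\eta\,\mu(B\triangle T).$$
The triangle inequality for $\mu(\cdot\triangle\cdot)$ shows that $A$ is $\eta$-stable. Since $H_T(A)\le\partial T\le\eta\mu(T)/2$, we have $\mu(A)\ge\mu(T)/2$ and $\phi(A)\le\eta$.

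Let $A,A'$ come from distinct sets $T,T'$. Every cut function satisfies
$$\partial(A\setminus A')+\partial(A'\setminus A)\le\partial A+\partial A'.$$
A point of $A\cap A'$ lies in at most one of $T,T'$. Removing it from both $A$ and $A'$ therefore does not increase $\mu(A\triangle T)+\mu(A'\triangle T')$. Hence
$$H_T(A\setminus A')+H_{T'}(A'\setminus A)\le H_T(A)+H_{T'}(A').$$
Thus $A\setminus A'$ also minimizes $H_T$, and minimality gives $A\cap A'=\emptyset$. ∎

We refer to this construction as *$\eta$-stabilization*. The next lemma shows that a low-rank part of $D$, however large, can spoil only a few stable sets.

**Lemma 2.3** *Let $\mathcal A$ be a family of $\frac1{32}$-stable sets.*

(i) *Every $A\in\mathcal A$ satisfies $\partial A\le1100\,\langle1_A,D1_A\rangle$.*

(ii) *Suppose that $D\preceq\tau I+L/4400+F$, where $\tau\ge0$, $0\preceq F\preceq L$ and $\operatorname{rank}F\le j$. Then at most $4400j$ members of $\mathcal A$ have conductance greater than $4400\tau$.*

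**Proof:** Put $f=M1_A$ and $\delta=\langle1_A,D1_A\rangle$. Then
$$\|f-1_A\|^2=\langle1_A,L^21_A\rangle\le\partial A,\qquad \mathcal E(f)=\langle1_A,M^2L1_A\rangle\le\delta.$$
Stability and Lemma 2.1 give $\partial A\le4\delta+16\sqrt{\delta\,\partial A}+\partial A/2$. Consequently
$$\partial A\le8\delta+32\sqrt{\delta\,\partial A}\le520\delta+\partial A/2,$$
which proves (i).

Suppose that $q$ members have $\phi(A)>4400\tau$. For each of them, (i) gives
$$\partial A\le\partial A/4+\partial A/4+1100\langle1_A,F1_A\rangle,$$
so $\langle1_A,F1_A\rangle\ge\partial A/2200>0$. Index a $q\times q$ matrix by these members:
$$G_{AB}=\frac{\langle1_A,F1_B\rangle}{\sqrt{\partial A\,\partial B}} .$$
It is positive semidefinite and has rank at most $j$. By $F\preceq L$ and (F1), $G\preceq2I$. Hence $q/2200\le\mathrm{Tr}(G)\le2j$. ∎

From now on
$$\varepsilon=10^{-11},\qquad c=10^{-17}.$$

**Lemma 2.4** *If $r=N_U(\varepsilon)\ge1$ and $N_U(1/8)\le2r$, then $U$ contains an admissible family of at least $r/256$ sets.*

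**Proof:** Let $f^1,\dots,f^r$ be orthonormal eigenfunctions of $L_U$ with eigenvalues at most $\varepsilon$. Put $v_i=(f^1_i,\dots,f^r_i)$, which vanishes outside $U$. For indices with nonzero vectors, define
$$p_i=v_i/|v_i|,\qquad \omega_i=\mu_i|v_i|^2,\qquad \rho_{il}=p_i^Tp_l.$$
Sums weighted by $\omega$ run over these indices. Orthonormality and the eigenvalue bound give
$$\sum_i\omega_i=r,\qquad \sum_l\omega_l\rho_{il}^2=1,\qquad \sum_{\{i,l\}}w_{il}|v_i-v_l|^2\le\varepsilon r. \tag{3}$$

We first show that narrow cones around the $p_i$ have substantial mass. Let $\Psi_i=|v_i|\,p_i^{\otimes22}$, with $\Psi_i=0$ if $v_i=0$. Since $1-\rho^{22}\le22(1-\rho)$ on $[-1,1]$,
$$|\Psi_i-\Psi_l|^2\le22\,|v_i-v_l|^2.$$
The operator $(Kf)_i=\sum_l\mu_l(\Psi_i^T\Psi_l)f_l$ on functions supported in $U$ is positive semidefinite. It satisfies $\mathrm{Tr}(K)=r$ and $\mathrm{Tr}(KL_U)\le22\varepsilon r$.

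Let $Q$ be the spectral projection of $L_U$ for $[0,1/8]$. From $I-Q\preceq8L_U$ we obtain $\mathrm{Tr}(KQ)\ge r/2$. As $Q$ has rank at most $2r$, Cauchy–Schwarz gives
$$\sum_{i,l}\omega_i\omega_l\rho_{il}^{44}=\mathrm{Tr}(K^2)\ge r/8 .$$
By (3), the pairs with $\rho_{il}^2<7/8$ contribute at most $(7/8)^{21}r<r/16$. Put
$$\beta_z=\omega\{l:\rho_{zl}^2\ge7/8\}.$$
Then $\sum_z\omega_z\beta_z\ge r/16$, while $\beta_z\le8/7$ by (3). It follows that
$$\omega\{z:\beta_z\ge1/32\}\ge7r/256. \tag{4}$$

Next define
$$\psi_z(i)=\max\Big\{0,\ |v_i^Tp_z|-\tfrac{\sqrt3}2|v_i|\Big\}.$$
Since $\sqrt{7/8}-\sqrt3/2>1/15$, we have $\|\psi_z\|^2\ge\beta_z/225$. Also $|\psi_z(i)-\psi_z(l)|\le2|v_i-v_l|$. For fixed $i$, the inequality $\psi_z(i)>0$ requires $\rho_{zi}^2>3/4$, so by (3) it holds on a set of $z$ of $\omega$-mass at most $4/3$. Therefore
$$\sum_z\omega_z\,\mathcal E(\psi_z)\le\tfrac83\cdot4\,\varepsilon r\le11\varepsilon r. \tag{5}$$

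Call $z$ good if $\beta_z\ge1/32$ and $\mathcal E(\psi_z)\le1000\varepsilon$. By (4), (5) and Markov's inequality, the good indices have mass at least $(7/256-0.011)r\ge r/64$. By (F2), the support of each good $\psi_z$ contains a set of conductance at most
$$\sqrt{2\cdot1000\cdot32\cdot225\,\varepsilon}=0.012<1/64.$$

If the supports of $\psi_z$ and $\psi_{z'}$ meet at $i$, the lines through $p_z$ and $p_{z'}$ each make an angle less than $\pi/6$ with the line through $p_i$. Hence $\rho_{zz'}^2>1/4$. For fixed $z$, such indices $z'$ have mass at most $4$. A greedy selection thus finds at least $r/256$ good indices whose functions have disjoint supports. ∎

Let $N=N_V(c)$, and let $J$ be the number of eigenvalues of $L$ in $(c,1-c)$.

**Lemma 2.5** *If an admissible family has $m$ members and $N>m+3\cdot10^6J$, then there is an admissible family with more than $m$ members.*

**Proof:** Apply $\frac1{32}$-stabilization to the family. We have $D\preceq cI+F$, where $F$ is the part of $D$ on the $J$ intermediate eigenvectors of $L$. By Lemma 2.3(ii), the number $q$ of resulting sets with conductance above $1/384$ is at most $4400J$. Discard them, and apply $\eta$-stabilization to the others with $\eta=1/192$.

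Let $B$ be one of the new sets, and let $Y\subseteq B$. Comparing $B$ with $B\setminus Y$ in the definition of stability gives $w(Y,B^c)\le w(Y,B\setminus Y)+\eta\mu(Y)$. Thus
$$\partial Y\le2w(Y,B\setminus Y)+\eta\mu(Y).$$
If (2) fails for $B$, then (F3) splits $B$ into two sets, and both have conductance at most $3\eta=1/64$.

Suppose that $b$ sets are split in this way. The pieces and the unsplit sets form an admissible family of size $m-q+b$, so we are done if $b>q$. Assume that $b\le q$. Let $\mathcal G$ be the family of unsplit sets. Its members satisfy (2), and its size $g$ satisfies
$$m-2q\le g\le m.$$
Put $U=V\setminus\bigcup\mathcal G$ and $r=N_U(\varepsilon)$. We verify the hypotheses of Lemma 2.4.

First, consider the functions $x$ in the spectral subspace of $L$ for $[0,c]$ that are orthogonal to all $1_B$, $B\in\mathcal G$. They form a space of dimension at least $N-g$. Write $x=y+z$, where $y$ is the restriction of $x$ to $U$. Summing (2) over $\mathcal G$ yields
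$$\|z\|^2\le2\cdot192^2\,\mathcal E(x)\le10^{-12}\|x\|^2.$$
Hence $x\mapsto y$ is injective. Since $L\preceq I$,
$$\mathcal E(y)\le2\mathcal E(x)+2\mathcal E(z)\le3\cdot10^{-12}\|x\|^2\le\varepsilon\|y\|^2.$$
We conclude that
$$r\ge N-g. \tag{6}$$

Second, let $y$ lie in the spectral subspace of $L_U$ for $[0,1/8]$, and let $z$ lie in the span of the indicators of $\mathcal G$. These functions have disjoint supports, so (F1) gives
$$\mathcal E(y+z)\le\tfrac14\|y\|^2+4\eta\|z\|^2\le\tfrac14\|y+z\|^2.$$
Therefore $N_U(1/8)+g\le N_V(1/4)\le N+J$. Together with (6), this shows that $N_U(1/8)\le r+J$.

By (6) and the hypothesis, $r>3\cdot10^6J$. In particular $r\ge1$ and $N_U(1/8)\le2r$. Lemma 2.4 provides at least $r/256>8800J\ge2q$ sets in $U$. Adding them to $\mathcal G$ gives an admissible family with more than $m$ members. ∎

### 2.3 The stability theorem

We can now prove the main result.

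**Theorem 2.6** *There is an absolute integer constant $C$ (one may take $10^{23}$) with the following properties. Let $Z$ be $u$-substochastic, and put $\Delta=Z-Z^2$.*

(a) *There is a family $\mathcal A$, possibly empty, such that $P=P_{\mathcal A}$ satisfies*
$$\sigma_{Cj+1}(Z-P)^2\le C\,\sigma_{j+1}(\Delta)\qquad\text{for all } j\ge0. \tag{7}$$

(b) *If $Z$ is $u$-stochastic, there is also a partition of $V$, into $m=|\mathcal A|$ sets, whose clustering matrix $P'$ satisfies (7) for all $j\ge1$, as well as*
$$\|Z-P'\|^2\le C\min\Big\{1,\ \sum_{i=1}^m\sigma_i(\Delta)\Big\}. \tag{8}$$

**Proof:** The matrix $M=Z^TZ$ is positive semidefinite and $u$-substochastic, so the preceding lemmas apply to it. Direct expansion gives
$$(Z-M)^T(Z-M)+D=Z^T\Delta+\Delta^TZ. \tag{9}$$
Both terms on the left are positive semidefinite.

Take an admissible family of maximum size $m$, and let $\mathcal A$ be its $\frac1{32}$-stabilization. This choice does not depend on $j$. By Lemma 2.5,
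$$N\le m+3\cdot10^6J. \tag{10}$$

Fix $j$ and put $\tau=2\sigma_{j+1}(\Delta)$. If $\tau>c/10^4$, then
$$\|Z-P\|^2\le4\le10^{22}\sigma_{j+1}(\Delta),$$
and there is nothing more to prove. Assume that $\tau\le c/10^4$.

The right side of (9) has at most $2j$ singular values above $\tau$. Thus
$$\sigma_{2j+1}(Z-M)\le\sqrt\tau,\qquad \sigma_{2j+1}(D)\le\tau. \tag{11}$$
An eigenvalue of $L$ in $(c,1-c)$ gives an eigenvalue of $D$ above $c/2>\tau$. Hence $J\le2j$.

Let $\Pi$ be the spectral projection of $L$ for $[0,c]$. Every $x\in[0,1]$ satisfies $|x-1_{[1-c,1]}(x)|\le x(1-x)/c$. Applying this to the eigenvalues of $M$, we obtain
$$\sigma_{2j+1}(M-\Pi)\le\tau/c\le\sqrt{\tau/c}. \tag{12}$$

Apply Lemma 2.3(ii), with $F$ the part of $D$ on its eigenvalues above $\tau$. We can then write $P=P_1+P_2$, where $P_1$ comes from the sets of conductance at most $4400\tau$ and $\operatorname{rank}P_2\le8800j$. By $I-\Pi\preceq L/c$ and (F1),
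$$\|(I-\Pi)P_1\|^2\le8800\tau/c<1.$$

Let $\Pi_1$ be the orthogonal projection onto the range of $\Pi P_1$. It has the same rank as $P_1$, and it agrees with $\Pi$ on the range of $P_1$. For orthogonal projections of equal rank, $\|\Pi_1-P_1\|=\|(I-\Pi_1)P_1\|$. Using (10) as well, we get
$$\|\Pi_1-P_1\|\le\sqrt{8800\tau/c},\qquad \operatorname{rank}(\Pi-\Pi_1)=N-m+\operatorname{rank}P_2\le(6\cdot10^6+8800)j. \tag{13}$$

Now write
$$Z-P=(Z-M)+(M-\Pi)+(\Pi-\Pi_1)+(\Pi_1-P_1)-P_2 .$$
By (11)–(13), this is the sum of a matrix of rank at most $7\cdot10^6j$ and a matrix of norm at most $96\sqrt{\tau/c}$. In both cases, therefore,
$$\sigma_{7\cdot10^6j+1}(Z-P)^2\le10^{22}\,\sigma_{j+1}(\Delta). \tag{14}$$
This proves (a).

For (b), the matrix $M$ is $u$-stochastic, so $\{V\}$ is admissible and $m\ge1$. Let $R=V\setminus\bigcup\mathcal A$. Form a partition by adding $R$ to a member $A^*$ of largest measure. Then $P-P'$ has rank at most $2$, so (14) gives (7) for $P'$ when $j\ge1$. Moreover,
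$$\|P-P'\|^2=\frac{\mu(R)}{\mu(R)+\mu(A^*)}.$$

Put $\gamma=\sum_{A\in\mathcal A}\phi(A)$. We claim that $\|P-P'\|^2\le64\gamma$. This is clear if $R$ is empty or $\gamma\ge1/64$. Otherwise $\mathcal A$ is admissible, and the maximality of $m$ forces $\phi(R)>1/64$. Since there are no edges to the vertex $0$,
$$\mu(R)<64\,\partial R\le64\sum_{A\in\mathcal A}\partial A\le64\gamma\,\mu(A^*),$$
which proves the claim.

Finally, Lemma 2.3(i) and (9) give
$$\gamma\le1100\,\mathrm{Tr}(PD)\le2200\sum_{i\le m}\sigma_i(\Delta).$$
Combining this with (14) at $j=0$ and with $\|Z-P'\|\le2$ proves (8). ∎

If $Z$ is feasible for (1), then $\Delta=0$ and (8) gives $Z=P'$. The trace constraint forces $m=k$, and we recover the equivalence theorem of [15].

**Corollary 2.7** *The single matrix $P$ of Theorem 2.6(a) satisfies*
$$\operatorname{rank}(Z-P)\le C\operatorname{rank}\Delta,\qquad \sum_i\sigma_i(Z-P)^{2p}\le C^{p+1}\sum_i\sigma_i(\Delta)^p\quad(0<p<\infty),$$
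*and, for every unitarily invariant norm,*
$$|||(Z-P)^T(Z-P)|||\le C^2\,|||\Delta|||.$$
*If $Z$ is feasible for the SDP relaxation of (1), in which $Z\succeq0$ replaces $Z^2=Z$, and $\delta=k-\|Z\|_F^2$, then $\|Z-P'\|_F^2\le2C^2\delta$. When $\delta<1/(8C^2)$, this partition has exactly $k$ sets.*

**Proof:** Group the singular values of $Z-P$ into consecutive blocks of length $C$. By (7), the squares in block $j+1$ are at most $C\sigma_{j+1}(\Delta)$. This gives the first three inequalities.

For the relaxation, $\Delta\succeq0$ and $\mathrm{Tr}(\Delta)=\delta$. Use (8) for the first block and (7) for the others. If $\delta<1/(8C^2)$, then $\|Z-P'\|<1/2$, so $m$ is the number of eigenvalues of $Z$ above $1/2$. This integer differs from $\mathrm{Tr}(Z)=k$ by at most $2\delta<1$. ∎

### 2.4 Sharpness

The theorem has a simple converse. For any orthogonal projection $E$,
$$\Delta=(I-Z)(Z-E)-(Z-E)E,$$
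so $\sigma_{2j+1}(\Delta)\le3\sigma_{j+1}(Z-E)$. Thus the singular values of $\Delta$ and of $Z-P$ control each other, up to a square root and a constant dilation of the index.

To see that the form of the theorem cannot be simplified, take $u=e$ and integers $k,\ell\ge2$. Divide $n=k\ell+1$ points into groups $G_1,\dots,G_k$ of size $\ell$ and one further point $o$. Put
$$b=n/k,\qquad a_t=1_{G_t}+\tfrac1k1_{\{o\}},\qquad Z=\frac1b\sum_{t=1}^ka_ta_t^T .$$
This matrix is feasible for all constraints of (1) except the trace and idempotency constraints. Its nonzero eigenvalues are $1$ and, with multiplicity $k-1$, $1-1/n$. Hence $\operatorname{rank}\Delta=k-1$ and $\|\Delta\|<1/n$.

**Proposition 2.8** *For this $Z$, every clustering matrix $P$ satisfies $\|Z-P\|^2\ge\min\{1/100,\,1/(2n)\}$. If $P$ comes from a partition of $V$, then $\|Z-P\|^2\ge\min\{1/100,\,k/(4n)\}$.*

**Proof:** Suppose that $\|Z-P\|\le1/10$. Column $o$ of $Z$ is $e/n$. If $o$ is unassigned, this column gives $\|Z-P\|^2\ge1/n$. If $o$ belongs to a cluster $A$, it gives $\|Z-P\|^2\ge1/|A|-1/n$.

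In the second case, the numbers $y_t=a_t^T1_A$ are at most $b$ and sum to $|A|$. Also
$$\frac1b\sum_ty_t^2=1_A^TZ1_A\ge0.9|A|.$$
So some $y=y_t$ is at least $0.9b\ge1.8$. The vector $a_t$ lies in the range of $Z$ and $n\ge5$, whence
$$|(I-P)a_t|^2\le(1/n+1/10)^2|a_t|^2\le0.09b.$$
The coordinates in $A$ alone contribute at least $y-1/4-y^2/|A|$ to the left side. It follows that $y^2/|A|\ge3y/4$, so $|A|\le4b/3$. Therefore $1/|A|-1/n\ge k/(4n)$. ∎

This example has three consequences.

- With $k=2$ and $n\to\infty$, the square on the left of (7) cannot be replaced by a smaller power.
- With $\ell=2$ and $k\to\infty$, we have $\|\Delta\|\to0$, while every partition stays at distance at least $1/10$. Unassigned points are therefore necessary in (a). For general $k$ and $\ell$, the example attains (8) up to a constant factor.
- The index $Cj+1$ cannot be replaced by $j+1$. Take $k=2$ and $n$ large. The case $j=0$ forces $\operatorname{rank}P=2$. The only nonzero indicator in the range of $Z$ is $e$, so $Z$ and $P$ have different kernels of equal dimension. Then $Z-P$ has both a positive and a negative eigenvalue, although $\sigma_2(\Delta)=0$.

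## 3 An algorithm for rounding approximate solutions

The proof used a maximum admissible family only to exclude two explicit ways of enlarging it. We may instead apply those enlargements for as long as possible.

**Rounding Procedure**

**Step 0:** Given $Z$ and $u$, form $M=Z^TZ$ and compute $N$ and $J$. Start from $\mathcal T=\{V\}$ if $Z$ is $u$-stochastic, and from the empty family otherwise.

**Step 1:** While $N>|\mathcal T|+3\cdot10^6J$, enlarge $\mathcal T$ as in Lemma 2.5.

**Step 2:** Let $\mathcal A$ be the $\frac1{32}$-stabilization of $\mathcal T$, and let $R$ be the set of unassigned points.

**Step 3:** If $R\neq\emptyset$ and $\mathcal A\cup\{R\}$ is admissible, replace $\mathcal T$ by this family and return to Step 1.

**Step 4:** Output $\mathcal A$. In the stochastic case, also output the partition obtained by adding $R$ to a member of largest measure.

On termination, (10) holds and $\mathcal A\cup\{R\}$ is not a larger admissible family. The proof of Theorem 2.6 therefore applies to the output.

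There are at most $n$ enlargements. Stabilizing a set is one minimum cut computation. The sets in (F2) and (F3) are found by sorting the entries of an explicit function or of an eigenvector. The tensors in Lemma 2.4 occur only in the analysis. Thus the procedure uses polynomially many arithmetic operations, comparisons and exact symmetric eigendecompositions. We do not analyze finite precision.

## 4 Relations to other clustering methods

Let $W$ be a symmetric nonnegative affinity matrix with positive degree vector $d=We$. The 0-1 SDP for the normalized $k$-cut in [15, Section 4] has the constraint $Zd^{1/2}=d^{1/2}$ in place of $Ze=e$. Theorem 2.6 covers it with $u=d^{1/2}$.

The same lemmas give a result on spectral clustering. Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of
$$\mathcal L=I-\operatorname{diag}(d)^{-1/2}\,W\operatorname{diag}(d)^{-1/2}.$$
Let $\phi_W(S)$ be the weight leaving $S$ divided by $\sum_{i\in S}d_i$.

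**Theorem 4.1** *Let $k\ge1$, $j\ge0$ and $k+j<n$. Suppose that $\Lambda=\lambda_{k+j+1}>0$ and $\lambda_k\le10^{-19}\Lambda$. Then there are at least $k-4\cdot10^6j$ disjoint nonempty sets $S$ with*
$$\phi_W(S)\le10^6\,\lambda_k/\sqrt\Lambda .$$

**Proof:** Put $u=d^{1/2}$, $t=40/\Lambda$, $\tau=t\lambda_k$ and $M=\exp(-t\mathcal L)$. This matrix is positive semidefinite and $u$-stochastic. The first $k$ eigenvalues of $L=I-M$ are at most $\tau\le c$. Those with index above $k+j$ are at least $1-\exp(-40)\ge1-c$. Thus $N\ge k$ and $J\le j$.

By Lemmas 2.5 and 2.2, there is a family of at least $k-3\cdot10^6j$ sets that are $\frac1{32}$-stable in the graph of $M$. Furthermore,
$$D\preceq\tau I+cL+F,$$
where $F$ is the part of $D$ on the eigenvectors numbered $k+1,\dots,k+j$. By Lemma 2.3(ii), after discarding at most $4400j$ sets we have
$$\phi(A)\le4400\tau=176000\,\lambda_k/\Lambda<1/64$$
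for all remaining $A$.

We now pass to the graph of $W$, which has the same vertex measure $\mu_i=d_i$. Let $f=M1_A$. As before, $\|f-1_A\|^2\le\partial A$. Since $x\exp(-2x)\le1-\exp(-x)$ for $x\ge0$, we also have
$$\langle f,\mathcal Lf\rangle\le\partial A/t.$$
Lemma 2.1, applied to the graph of $W$, gives a set $S\subseteq\{f>1/2\}$ with $\mu(S\triangle A)\le16\,\partial A\le\mu(A)/4$. The $W$-weight leaving $S$ is at most
$$\big(4/t+16/\sqrt t\,\big)\,\partial A\le3\sqrt\Lambda\;\partial A.$$
Hence $\phi_W(S)\le4\sqrt\Lambda\,\phi(A)\le10^6\lambda_k/\sqrt\Lambda$. The sets $S$ are disjoint because $\sum_AM1_A\le1$ pointwise. ∎

Without a gap, the best general bound for $k$ disjoint sets is $O(\sqrt{\lambda_k\log(k+1)})$, proved recently by Li [12]. The earlier results that use a gap are as follows.

- Lee, Oveis Gharan and Trevisan [11, Theorem 1.3] obtain $k$ sets of conductance $O(\sqrt{\lambda_{2k}})$ when $\lambda_{4k}/\lambda_{2k}$ is at least a large multiple of $(\log k)^2$.
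- Oveis Gharan and Trevisan [13, Corollary 1.8] obtain a partition into $k$ expanders when $\lambda_{k+1}$ is at least a large multiple of $k^2\sqrt{\lambda_k}$.
- Kwok et al. [10] obtain bounds proportional to $\lambda_k/\sqrt{\lambda_l}$ for $l>k$, with factors that grow with $k$.

In Theorem 4.1 neither the required ratio nor the conductance bound has a factor depending on $k$. The gap may also contain $j$ eigenvalues, at a cost of $O(j)$ sets. The conclusion is informative only when $j$ is a small fraction of $k$.

A loss proportional to $j$ cannot be avoided. Take $q$ disjoint cycles of length $\nu$, and put $b=10^{10}$, $k=3q$ and $k+j=(2b+1)q$. As $\nu\to\infty$,
$$\lambda_k/\Lambda\to(b+1)^{-2},\qquad \nu\lambda_k/\sqrt\Lambda\to\sqrt2\,\pi/(b+1).$$
For large $\nu$ the hypothesis holds, and the conductance bound is below $1/\nu$. A set of such small conductance must contain a whole cycle. So there are at most $q=k-j/(b-1)$ disjoint sets of this kind.

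## 5 Conclusions

We have extended the characterization behind the 0-1 SDP model to all doubly substochastic matrices and their weighted analogues. One family of clusters approximates the given matrix in every singular value, with constants independent of the number of points and clusters. Small violations of $Z^2=Z$ cost a small norm, and a few large violations cost a small rank.

Three questions remain. First, our constants are far too large for computation, and it would be useful to find the smallest possible dilation of the index in (7). Second, the theorem measures distance between matrices and gives no multiplicative guarantee for the MSSC objective. Third, our argument relies on the Euclidean norm, and we do not know how much of it survives when errors are measured row by row in total variation.

## References

[1] Andersen, R. and Lang, K. (2008). An algorithm for improving graph partitions. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

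[2] Awasthi, P., Bandeira, A.S., Charikar, M., Krishnaswamy, R., Villar, S. and Ward, R. (2014). Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.

[3] Bhatia, R. (1997). *Matrix Analysis*. Springer.

[4] Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D. and Yannakakis, M. (1994). The complexity of multiterminal cuts. *SIAM J. Comput.*, 23, 864-894.

[5] Flor, P. (1969). On groups of non-negative matrices. *Compositio Math.*, 21, 376-382.

[6] Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

[7] Hartfiel, D.J. and Meyer, C.D. (1998). On the structure of stochastic matrices with a subdominant eigenvalue near 1. *Linear Algebra Appl.*, 272, 193-203.

[8] Kitaev, A. (2024). Almost-idempotent quantum channels and approximate C*-algebras. arXiv:2405.02434.

[9] Kun, G. (2016). On sofic approximations of property (T) groups. arXiv:1606.04471.

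[10] Kwok, T.C., Lau, L.C., Lee, Y.T., Oveis Gharan, S. and Trevisan, L. (2013). Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. *Proc. ACM Symposium on Theory of Computing*.

[11] Lee, J.R., Oveis Gharan, S. and Trevisan, L. (2011). Multi-way spectral partitioning and higher-order Cheeger inequalities. arXiv:1111.1055.

[12] Li, Y. (2026). A sharp higher-order Cheeger inequality. arXiv:2609.35369.

[13] Oveis Gharan, S. and Trevisan, L. (2013). Partitioning into expanders. arXiv:1309.3223.

[14] Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18, 186-205.

[15] Peng, J. and Xia, Y. (2004). A new theoretical framework for K-means-type clustering. AdvOl-Report 2004/6, McMaster University.

[16] Prasad, M.N. and Hanasusanto, G.A. (2018). Improved conic reformulations for K-means clustering. *SIAM J. Optim.*, 28.
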